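# How much gain do discounted-optimal policies lose over all horizons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weakly communicating MDP, an effective horizon of ${\rm sp}(h^*)/\epsilon$ makes all discounted-optimal policies $\epsilon$-optimal for the gain, and for a given $\epsilon$ this horizon can be necessary. We show that a single MDP can need it at only a few scales of $\epsilon$: with $n$ states, the integral over $\epsilon$ of the required horizon is at most $(n-1)\,{\rm sp}(h^*)$. This bound is sharp, and up to constant factors there is no further constraint. The same method shows that acting at time $t$ optimally for the discount factor $1-\frac1{t+2}$ has regret at most $(3n-1)\,{\rm sp}(h^*)$ at all times.

## 1 Concepts and main results

Let $M$ be a Markov decision process (MDP) with a set $\mathcal X$ of $n$ states, finitely many actions and mean rewards $r(x,a)$. Policies are deterministic and stationary. A policy $\pi$ has a transition matrix $P^\pi$, with Cesàro limit $P^\pi_\infty$, and a reward vector $r^\pi$. We use three of its scores:

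- the discounted score ${\rm V}^\pi_\beta:=(I-\beta P^\pi)^{-1}r^\pi$;
- the gain $g^\pi:=P^\pi_\infty r^\pi$;
- the bias $h^\pi$, determined by $r^\pi=g^\pi+(I-P^\pi)h^\pi$ and $P^\pi_\infty h^\pi=0$.

Write ${\rm V}^*_\beta:=\max_\pi {\rm V}^\pi_\beta$, and let $g^*,h^*$ be the gain and bias of a bias-optimal policy $\pi^*$. The span of a vector is ${\rm sp}(u):=\max u-\min u$. Inequalities between vectors are entrywise, and scalars stand for constant vectors. We rely on two classical facts [Blackwell, 1962; Puterman, 1994]. First, ${\rm V}^*_\beta-g^*/(1-\beta)\to h^*$ as $\beta\uparrow1$. Second, $[0,1)$ splits into finitely many intervals, on each of which a single policy is discounted-optimal.

We parametrize discount factors by the *horizon* $H:=\beta/(1-\beta)$, so that $1+H=1/(1-\beta)$, and call $\pi$ *$H$-optimal* if ${\rm V}^\pi_\beta={\rm V}^*_\beta$. The *loss* of $\pi$ is $\ell^\pi:=\max_x(g^*(x)-g^\pi(x))$. For $H>0$ and $\epsilon\ge0$, the *loss profile* and the *threshold* of $M$ are

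$$
\Lambda(H):=\max\{\ell^\pi:\pi\text{ is $K$-optimal for some }K\ge H\},\qquad
\theta(\epsilon):=\sup\{H:\Lambda(H)>\epsilon\},
$$

with $\sup\emptyset=0$. Beyond the horizon $\theta(\epsilon)$, no discounted-optimal policy loses more than $\epsilon$.

Boone [2023] bounds the discount factor $\beta_{-1}$ that corresponds to $\theta(0)$ in terms of gain differences and bias spans, and gives an MDP on which his bound is attained. Bounds on such thresholds in terms of the size of the data are due to Grand-Clément and Petrik [2023] and Allamigeon et al. [2026], among others. For positive $\epsilon$, when $g^*$ is constant (as in every weakly communicating MDP), the known estimate is

$$
\Lambda(H)\le\frac{{\rm sp}(h^*)}{1+H},\qquad\text{hence}\qquad\theta(\epsilon)\le\frac{{\rm sp}(h^*)}{\epsilon}. \tag{1}
$$

Indeed, $|{\rm V}^{\pi^*}_\beta-g^*/(1-\beta)|\le{\rm sp}(h^*)$ by [Boone, 2023, Lemma 4]. An $H$-optimal $\pi$ thus satisfies $(1-\beta){\rm V}^\pi_\beta\ge g^*-(1-\beta){\rm sp}(h^*)$, and multiplying by $P^\pi_\infty$ gives (1). Up to constants, this estimate is the basis of the reductions from average reward to discounting of Wang et al. [2022] and Zurek and Chen [2024].

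These results treat one accuracy at a time, and Boone's tight example has a single suboptimal policy. We ask whether one MDP can make (1) tight at all accuracies. The relevant quantity is the area under the threshold curve:

$$
{\rm area}(M):=\int_0^\infty\theta(\epsilon)\,d\epsilon=\int_0^\infty\Lambda(H)\,dH .
$$

Let $\Delta_g$ be the gain-gap, the least positive value of $g^*(x)-g^\pi(x)$. Integrating (1) only gives ${\rm sp}(h^*)(1+\log({\rm sp}(r)/\Delta_g))$, where the logarithm can be arbitrarily large even with two states. Our main result removes the dependence on the gap.

**Theorem 1.** *If $g^*$ is constant, then*

$$
{\rm area}(M)\le\sum_{x\in\mathcal X}\big(\max h^*-h^*(x)\big)\le(n-1)\,{\rm sp}(h^*). \tag{2}
$$

Since $\theta$ is non-increasing, (2) implies $\sum_{j\in\mathbb Z}2^{-j}\theta(2^{-j})\le2(n-1)\,{\rm sp}(h^*)$. So for any $c>0$, at most $2(n-1)/c$ dyadic accuracies $\epsilon$ require a horizon larger than $c\,{\rm sp}(h^*)/\epsilon$, whatever the number of actions.

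The proof, in Section 4, rests on a convexity property. Discounted scores are not convex in $H$, but at a state where the slope is smallest, the score lies above its tangent at *all* horizons. The closest work we know on derivatives in the discount factor is that of Feinberg and He [2026], who bound their norms and spans.

The first inequality in (2) is sharp, and so is the constant $n-1$. Fix $d_1,\dots,d_{n-1}>0$ and $\eta\in(0,1)$, and consider the deterministic communicating MDP of Figure 1.

| arc | $0\to0$ | $0\to i$ | $i\to i$ | $i\to0$ |
|---|---|---|---|---|
| reward | $0$ | $0$ | $-\eta^i$ | $-d_i$ |

*Figure 1: The arcs of a star with center $0$ and leaves $i=1,\dots,n-1$.*

Here ${\rm V}^*_\beta(0)=0$ and ${\rm V}^*_\beta(i)=\max\{-(1+H)\eta^i,-d_i\}$. Hence $g^*=0$ and $h^*=(0,-d_1,\dots,-d_{n-1})$. Looping at $i$ loses $\eta^i$ and is optimal as long as $1+H\le d_i\eta^{-i}$. Therefore

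$$
{\rm area}(M)\ge\sum_{i}(\eta^i-\eta^{i+1})(d_i\eta^{-i}-1)\xrightarrow[\eta\to0]{}\sum_id_i .
$$

Our second result concerns a planner who knows $M$ and whose horizon grows with time. Fix a *schedule* $0<H_0<H_1<\cdots$ and an $H_t$-optimal policy $\pi_t$ for each $t$. The planner plays $A_t=\pi_t(X_t)$, and its regret is

$$
{\rm Reg}(T):=Tg^*-\mathbb E\sum_{t=0}^{T-1}r(X_t,A_t).
$$

For $H_t=t+1$, the losses allowed by (1) add up to about ${\rm sp}(h^*)\log T$, even before counting the cost of changing policies.

**Theorem 2.** *Assume that $g^*$ is constant and that $H_t\ge c\,(t+1)$ for some $c>0$ and all $t$. Then, for every initial state and every $T$,*

$$
{\rm Reg}(T)\le\big((2+1/c)(n-1)+2\big)\,{\rm sp}(h^*).
$$

For $c=1$ the bound is $(3n-1)\,{\rm sp}(h^*)$. Section 2.3 shows that both the linear growth of $H_t$ and the linear dependence on $n$ are necessary. Discount factors that increase to $1$ were used in value iteration by Hordijk and Tijms [1975]. The idea of paying for changes of discount factor with the variation of the value function goes back to Mertens and Neyman [1981].

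## 2 Matching lower bounds

We first record some notation and one estimate, used in the rest of the note. Whenever $g^*$ is constant, we subtract it from all rewards, so that $g^*=0$. This changes neither optimal policies, losses, biases nor regret. For $H\ge0$, put

$$
L^\pi:=I-P^\pi,\qquad R^\pi_H:=(I+HL^\pi)^{-1},\qquad W^\pi_H:=HR^\pi_Hr^\pi=\beta{\rm V}^\pi_\beta,\qquad W^*_H:=\max_\pi W^\pi_H .
$$

The matrix $R^\pi_H=(1-\beta)\sum_t(\beta P^\pi)^t$ is stochastic, commutes with $L^\pi$, and satisfies $HL^\pi R^\pi_H=I-R^\pi_H$.

Letting $\beta\uparrow1$ in ${\rm V}^*_\beta\ge r^\pi+\beta P^\pi{\rm V}^*_\beta$ gives $r^\pi\le L^\pi h^*$, and equality holds for $\pi^*$. Thus $W^\pi_H\le h^*-R^\pi_Hh^*$, again with equality for $\pi^*$, and

$$
h^*-\max h^*\ \le\ W^*_H\ \le\ h^*-\min h^* . \tag{3}
$$

### 2.1 Realization of loss profiles

Call *staircase* a non-increasing, left-continuous function $(0,\infty)\to[0,\infty)$ that takes finitely many values and eventually vanishes. The horizons at which a policy with positive loss is optimal form a bounded set that is closed in $(0,\infty)$. So every loss profile is a staircase.

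**Theorem 3.** *Let $F\neq0$ be a staircase with $F(H)\le S/(1+H)$ for all $H$, and let $A:=\int_0^\infty F$. For every $k\ge1$, there is a communicating MDP with $2k$ states such that $\Lambda=F$ and ${\rm sp}(h^*)=S+A/k$.*

Take $k=n-1$. Every staircase that (1) and (2) allow for $n$ states and span $S$ is then the loss profile of an MDP with fewer than $2n$ states and span at most $2S$. In this sense, (1) and (2) characterize loss profiles.

*Proof.* Let $S':=S+A/k$. We first realize with two states any staircase $G$ such that $G(0^+)+\int G\le S'$. Write

$$
G(H)=\sum_{j=1}^m(\epsilon_j-\epsilon_{j-1})\mathbf 1\{H\le b_j\},\qquad0=\epsilon_0<\dots<\epsilon_m,\quad b_1>\dots>b_m>0 .
$$

Set $u_j:=\sum_{i=1}^j(\epsilon_i-\epsilon_{i-1})(1+b_i)$, so that $0=u_0\le u_j\le u_m=G(0^+)+\int G\le S'$.

Take two states $x,z$, and put $h(x):=-S'$ and $h(z):=0$. From either state $y$, action $j\in\{0,\dots,m\}$ has reward $h(y)+u_j-\epsilon_j$. It leads to $x$ with probability $u_j/S'$ and to $z$ otherwise.

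Let $v:=\max_j(u_j-(1+H)\epsilon_j)\in[0,S']$. With continuation value $h+v$, action $j$ is worth

$$
h(y)+\beta v+(1-\beta)\big(u_j-(1+H)\epsilon_j\big).
$$

Hence ${\rm V}^*_\beta=h+v$, and the optimal actions are those attaining $v$. Passing from $j-1$ to $j$ changes $u_j-(1+H)\epsilon_j$ by $(\epsilon_j-\epsilon_{j-1})(b_j-H)$. So the largest optimal $j$ has $\epsilon_j=G(H)$. For large $H$ we have $v=0$, whence $g^*=0$ and $h^*=h$. Finally, $r^\pi=L^\pi h-\epsilon_{\pi(\cdot)}$ gives $g^\pi=-P^\pi_\infty\epsilon_{\pi(\cdot)}$. The largest loss of an $H$-optimal policy is therefore $G(H)$.

Now choose $0=c_0<\dots<c_k$, with $c_k$ the right end of the support of $F$, such that $\int_{c_{i-1}}^{c_i}F=A/k$. With $F(0):=F(0^+)$, define

$$
G_i(H):=\min\{F(H),F(c_{i-1})\}\,\mathbf 1\{H\le c_i\}.
$$

Then $F=\max_iG_i$, and $G_i(0^+)+\int G_i=(1+c_{i-1})F(c_{i-1})+A/k\le S'$.

Take the disjoint union of the $k$ corresponding two-state MDPs, and add a deterministic move of reward $-3S'$ from every state to every other. Since $|{\rm V}^*_\beta|\le S'$ on the union, these moves are never optimal. The resulting MDP is communicating, has ${\rm sp}(h^*)=S'$, and has loss profile $\max_iG_i=F$. ∎

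### 2.2 Non-constant optimal gain

Theorem 1 of Boone [2023] covers all finite MDPs by involving the bias spans of suboptimal policies. There is no such extension of our Theorem 1.

Take two absorbing states $y_0,y_1$ with rewards $0$ and $-1$, and a third state $x$. One action leads from $x$ to $y_0$ with reward $0$. For each $q\in\{4^{-1},\dots,4^{-m}\}$, another action has reward $q$ and leads to $x,y_0,y_1$ with probabilities $1-q$, $q-q^2$, $q^2$.

The policy playing $q$ has gain $-q$ and bias $2$ at $x$, while $g^*(x)=0$. Its discounted score satisfies

$$
\beta{\rm V}_\beta(x)=f(qH),\qquad f(t):=\frac{t(1-t)}{1+t}.
$$

We have $f(1/2)=1/6$, $f\le1/8$ on $[0,1/8]$, and $f<0$ on $[2,\infty)$. So action $q$ is optimal at $H=1/(2q)$, and $\theta\ge1/(2q)$ on $[q/4,q)$. Hence ${\rm area}(M)\ge3m/8$, although $M$ has three states and ${\rm sp}(h^\pi)\le2$ for every $\pi$.

### 2.3 Regret

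**Proposition 4.**

1. *If $\inf_tH_t/(t+1)=0$, then the regret is unbounded over two-state communicating MDPs with ${\rm sp}(h^*)=1$.*
2. *If $H_t=t+1$, then for each $k\ge1$ there is a communicating MDP with $2k$ states and ${\rm sp}(h^*)=1$ on which $\lim_T{\rm Reg}(T)\ge k$.*

*Proof.* For the first claim, start from the leaf of Figure 1, with $n=2$, $d_1=1$ and $\eta=1/(2+H_{T-1})$. Looping is the only optimal action at times $t<T$. So ${\rm Reg}(T)=T/(2+H_{T-1})$, which is unbounded in $T$.

For the second, let $1/\eta$ be a large integer, and put $\epsilon_i:=\eta^{2i-1}$ and $q_i:=\eta^{2i}$. The states are $x_1,z_1,\dots,x_k,z_k$, and the initial state is $x_1$.

- At $x_i$, one may loop with reward $-\epsilon_i$ or move to $z_i$ with reward $-1$.
- At $z_i$ with $i<k$, the only action has reward $q_i$. It moves to $x_{i+1}$ with probability $q_i$ and otherwise stays.
- At $z_k$, one may loop with reward $0$ or move to $x_1$ with reward $-1$.

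The only gain-optimal policy leaves every $x_i$ and loops at $z_k$. So $g^*=0$, $h^*(x_i)=-1$ and $h^*(z_i)=0$. By (3), ${\rm V}^*_\beta(x_i)\le0\le{\rm V}^*_\beta(z_i)$. Bellman's equation then shows that ${\rm V}^*_\beta(z_i)\le q_i(1+H)$, and that leaving $z_k$ is never optimal. Moreover,

$$
{\rm V}^*_\beta(x_i)=\max\{-\epsilon_i(1+H),\,-1+\beta{\rm V}^*_\beta(z_i)\}.
$$

At time $t$, the planner therefore loops at $x_i$ if $(t+2)(\epsilon_i+q_i)<1$, and leaves if $(t+2)\epsilon_i>1$.

Let $a_i$ be the time at which it reaches $x_i$, and $b_i$ the time at which it plays the move to $z_i$. Then $a_1=0$ and

$$
\frac1{\epsilon_i+q_i}-2\le b_i\le a_i+\frac1{\epsilon_i},\qquad\mathbb E[a_{i+1}]=\mathbb E[b_i]+1+\frac1{q_i}.
$$

By induction, $\mathbb E[a_i]=O(\eta^{2-2i})$. Hence $\epsilon_i\mathbb E[b_i-a_i]\to1$ as $\eta\to0$. The $k$ moves from $x_i$ to $z_i$ cost $k$, and the stays at the states $z_i$ earn $k-1$ in expectation. So $\lim_T{\rm Reg}(T)=1+\sum_i\epsilon_i\mathbb E[b_i-a_i]$, which tends to $k+1$. ∎

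Together with Theorem 2, this shows that a schedule admits a regret bound depending on $M$ only through $n$ and ${\rm sp}(h^*)$ if and only if $1-\beta_t=O(1/t)$.

## 3 A bound for ergodic MDPs

Assume now that every $P^\pi$ is irreducible, with invariant distribution $\mu^\pi$. Let $\overline D:=\max_\pi\max_{x\ne y}\mathbb E^\pi_x[\tau_y]$ be the *worst diameter*, where $\tau_y$ is the hitting time of $y$. Boone [2023, Theorem 2 and its proof] shows that ${\rm sp}(h^*)\le\overline D\,{\rm sp}(r)$ and $\Delta_g(1+\theta(0))\le2\overline D\,{\rm sp}(r)$.

The product $\Delta_g\,\theta(0)$ is the area of one rectangle under the graph of $\theta$. We show that the whole area obeys a bound of the same order.

**Theorem 5.** *For an ergodic MDP with $S:={\rm sp}(h^*)>0$,*

$$
{\rm area}(M)\le S\left(5+\log\frac{\overline D\,{\rm sp}(r)}S\right)\le5\,\overline D\,{\rm sp}(r).
$$

*Proof.* Let $d:=\max h^*-h^*$ and $u_H:=W^*_H+d$. Bellman's inequality for $\pi^*$ reads

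$$
(I+HL^{\pi^*})W^*_H\ge Hr^{\pi^*}=-HL^{\pi^*}d .
$$

By (3), it follows that $L^{\pi^*}u_H\ge-S/H$. So $u_H(X_t)-tS/H$ is a supermartingale under $\pi^*$, with bounded increments. Stopping it at $\tau_y$, as in Boone's proof, gives ${\rm sp}(u_H)\le\overline DS/H$.

Define $\psi(H):=\max_\pi\big(\langle\mu^\pi,d\rangle-H\ell^\pi\big)$. This function is convex and non-increasing, with values in $[0,S]$. Every policy satisfies

$$
\langle\mu^\pi,d\rangle-H\ell^\pi=\langle\mu^\pi,W^\pi_H+d\rangle\le\langle\mu^\pi,u_H\rangle,
$$

with equality if $\pi$ is $H$-optimal. In particular $\psi(H)\le\max u_H$. For an $H$-optimal $\pi$, we obtain

$$
\psi(H/2)\ge\langle\mu^\pi,u_H\rangle+\frac H2\ell^\pi\ge\psi(H)-\frac{\overline DS}H+\frac H2\ell^\pi .
$$

We also know that $\ell^\pi\le{\rm sp}(r)$, and that $\ell^\pi\le S/H$ by (1). Hence

$$
\ell^\pi\le\frac{\psi(H/2)-\psi(H)}{H/2}+\min\left\{{\rm sp}(r),\frac SH,\frac{2\overline DS}{H^2}\right\}.
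$$

Both terms are non-increasing in $H$, the first by convexity, so their sum bounds $\Lambda(H)$. By Frullani's formula, the first term integrates to $2\log2\cdot(\psi(0)-\psi(\infty))\le2S\log2$. Splitting at $S/{\rm sp}(r)$ and $2\overline D$, the second integrates to $S(2+\log(2\overline D\,{\rm sp}(r)/S))$.

The first inequality follows from $2+3\log2<5$. The second follows from $t(5-\log t)\le5$ on $(0,1]$. ∎

*Remark 1.* The logarithm cannot be removed. Consider a star with $k\ge3$ leaves, and put $\delta:=2^{-k}$ and $\delta_i:=\delta2^{i-k}/k$. The center has reward $\delta$; it jumps to a uniform leaf with probability $\delta$ and otherwise stays. At leaf $i$, one may exit to the center with reward $-1$, or *wait*. Waiting has reward $-2^{-i}-\delta_i$, leads to the center with probability $\delta_i$, and otherwise stays.

This MDP is ergodic, with $g^*=0$, $S=1$, ${\rm sp}(r)\le2$ and $\overline D=2^{O(k)}$. The loss of $\pi$ is the sum of $\mu^\pi(i)2^{-i}$ over the leaves where it waits. Relative to the center, such a leaf has invariant mass $2^{k-i}$, and any other leaf has mass $\delta/k$.

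Let $3\le i\le k$ and $1+H=2^{i-2}$. By (3), and because all rewards are at most $\delta$, the optimal score of the center lies in $[0,1/4]$. Exiting from $i$ is thus worth at most $-3/4$, while waiting is worth at least $-(2^{-i}+\delta_i)(1+H)\ge-1/2$. So an $H$-optimal policy waits at $i$. Its waiting leaves $j\le i$ carry at least a third of the invariant mass, so it loses at least $2^{-i}/3$. Hence $\theta\ge2^{i-3}$ on $[2^{-i}/6,2^{-i}/3)$, and ${\rm area}(M)\ge(k-2)/48$.

## 4 Proofs of Theorems 1 and 2

Recall that $g^*=0$. Put $d:=\max h^*-h^*$ and $B:=\sum_xd(x)$. Since $d$ vanishes somewhere, $B\le(n-1)\,{\rm sp}(h^*)$.

Define the *slope* of $\pi$ by $s^\pi_H:=\partial_HW^\pi_H$. We drop the superscript when $\pi$ is fixed. From $\partial_HR_H=-LR_H^2$ and $HLR_H=I-R_H$, we get

$$
s_H=R_Hr-HLR_H^2r=R_H^2r . \tag{4}
$$

**Lemma 1.** *Let $\pi$ be any policy, let $H>0$, and let $y$ minimize $s^\pi_H$. Then $s^\pi_H(y)\le-\ell^\pi\le0$, and*

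$$
W^\pi_K(y)\ge W^\pi_H(y)+(K-H)\,s^\pi_H(y)\qquad\text{for all }K\ge0 .
$$

*Proof.* Since $P_\infty R_H=P_\infty$, (4) gives $g^\pi=P_\infty s_H\ge s_H(y)$. This is the first claim.

For the second, (4) yields $r=(I+HL)^2s_H$ and $W_H=H(I+HL)s_H$. Therefore

$$
\begin{aligned}
&(I+KL)\big(W_K-W_H-(K-H)s_H\big)\\
&\qquad=\big[K(I+HL)^2-H(I+KL)(I+HL)-(K-H)(I+KL)\big]s_H\\
&\qquad=-(K-H)^2Ls_H .
\end{aligned}
$$

For $K>0$, multiplying by $R_K$ gives the exact Taylor formula

$$
W_K=W_H+(K-H)s_H+\frac{(K-H)^2}K\,(R_Ks_H-s_H).
$$

The last term is non-negative at $y$, because $R_K$ is stochastic and $y$ minimizes $s_H$. The case $K=0$ follows by continuity. ∎

The minimizing state depends on the policy and on the horizon. However, each state has only one convex envelope, so $n$ convex functions control all optimal policies.

**Lemma 2.** *There is a non-increasing function $\lambda:(0,\infty)\to[0,\infty)$ with $\int_0^\infty\lambda\le B$ such that $s^\pi_H\ge-\lambda(H)$ for every $H>0$ and every $H$-optimal $\pi$.*

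*Proof.* For $y\in\mathcal X$, let $\phi_y$ be the supremum of all non-increasing affine functions on $[0,\infty)$ that lie below $K\mapsto W^*_K(y)$. By (3), the constant $-d(y)$ is one of them. So $\phi_y$ is convex and non-increasing, and

$$
-d(y)\le\phi_y\le\phi_y(0)\le W^*_0(y)=0 .
$$

Let $-\lambda_y$ be the left derivative of $\phi_y$ on $(0,\infty)$. Then $\lambda_y$ is non-negative and non-increasing, and $\int_0^\infty\lambda_y\le d(y)$. The function $\lambda:=\max_y\lambda_y$ is thus non-increasing, with integral at most $B$.

Let $\pi$ be $H$-optimal, and let $y$ minimize $s^\pi_H$. By Lemma 1, the affine function

$$
K\mapsto W^\pi_H(y)+(K-H)s^\pi_H(y)
$$

is non-increasing and lies below $W^\pi_K(y)\le W^*_K(y)$. Hence it lies below $\phi_y$. At $K=H$ it equals $W^*_H(y)\ge\phi_y(H)$. It is therefore a supporting line of $\phi_y$ at $H$, and its slope is at least $-\lambda_y(H)\ge-\lambda(H)$. ∎

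*Proof of Theorem 1.* Let $K\ge H$, and let $\pi$ be $K$-optimal. Lemmas 1 and 2 give

$$
\ell^\pi\le-\min s^\pi_K\le\lambda(K)\le\lambda(H).
$$

So $\Lambda\le\lambda$, and ${\rm area}(M)\le B$. ∎

*Remark 2.* The argument tolerates approximate solutions of the discounted problem. Suppose that ${\rm V}^\pi_\beta\ge{\rm V}^*_\beta-\xi$, and let $y$ minimize $s^\pi_H$. The line of Lemma 1 still lies below $\phi_y$. Evaluating it at $H/2$ gives $\phi_y(H/2)\ge\phi_y(H)-\xi+H\ell^\pi/2$. Hence $\ell^\pi\le\lambda(H/2)+2\xi/H$.

To bound the regret, we use the potential $\Psi^\pi_H:=W^\pi_H+Hs^\pi_H$, which vanishes at $H=0$.

**Lemma 3.** *For every policy $\pi$ and every $H\ge0$,*

$$
r^\pi=s^\pi_H+(I-P^\pi)\Psi^\pi_H\qquad\text{and}\qquad\Psi^\pi_H\le2\,{\rm sp}(h^*).
$$

*Moreover, let $0\le H<K$, let $\pi$ be $H$-optimal (arbitrary if $H=0$), and let $\pi'$ be $K$-optimal. Then*

$$
\Psi^\pi_H-\Psi^{\pi'}_K\le2\int_H^K\lambda .
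$$

*Proof.* We have $\Psi_H=(2HI+H^2L)s_H$. So $r=(I+HL)^2s_H=s_H+L\Psi_H$. Also $\Psi_H=W_H+R_HW_H$, which is at most $2\,{\rm sp}(h^*)$ by (3).

For a fixed policy, (4) gives $\partial_us_u=-2LR_us_u$, and hence

$$
\partial_u\Psi_u=2s_u-2uLR_us_u=2R_us_u .
$$

By Lemma 2, this derivative is at least $-2\lambda(u)$ at every horizon $u>0$ where the policy is optimal.

Split $[H,K]$ into finitely many closed intervals of positive length, each with a policy that attains $W^*$ throughout. It remains to check that $\Psi$ does not decrease when the policy changes, including at $H$ and at $K$.

Consider a change from $\sigma$ to $\sigma'$ at a point $u$. At $u=0$ both potentials vanish. Otherwise both policies are $u$-optimal, and either $\sigma'$ is optimal just to the right of $u$, or $\sigma$ is optimal just to its left. So $W^{\sigma'}-W^\sigma$ vanishes at $u$, and is either non-negative to the right or non-positive to the left. In both cases $s^{\sigma'}_u\ge s^\sigma_u$, and thus $\Psi^{\sigma'}_u\ge\Psi^\sigma_u$. ∎

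*Proof of Theorem 2.* Write $\Psi_t:=\Psi^{\pi_t}_{H_t}$, with $\Psi_{-1}:=0$ and $H_{-1}:=0$. By Lemma 2 and the identity of Lemma 3,

$$
-\mathbb E[r(X_t,A_t)]\le\lambda(H_t)+\mathbb E[\Psi_t(X_{t+1})-\Psi_t(X_t)].
$$

Summing over $t<T$ and regrouping, then applying the two inequalities of Lemma 3, we obtain

$$
\begin{aligned}
{\rm Reg}(T)&\le\sum_{t<T}\lambda(H_t)+\sum_{t<T}\mathbb E[\Psi_{t-1}(X_t)-\Psi_t(X_t)]+\mathbb E[\Psi_{T-1}(X_T)]\\
&\le\sum_{t<T}\lambda\big(c(t+1)\big)+2\sum_{t<T}\int_{H_{t-1}}^{H_t}\lambda+2\,{\rm sp}(h^*)\\
&\le B/c+2B+2\,{\rm sp}(h^*).
\end{aligned}
$$

The last step uses that $\lambda$ is non-increasing with integral at most $B$. The claim follows from $B\le(n-1)\,{\rm sp}(h^*)$. ∎
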